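# Random Access Without Signaling Is Within a Log-Cubed Factor of Centralized Scheduling in Wireless Control Systems with Independent Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a wireless control system loses when its energy harvesting sensors use random access in place of a scheduler that sees every channel. Interference is additive and the channels fade independently. Each sensor has at most $\Delta$ interfering neighbors and $N$ transmission modes, and we set $d=N(\Delta+1)$. We prove that sensors which observe only their own channel and a pre-shared random sequence can give every loop its centralized reception rate divided by $O(\log^3 d/\log\log d)$. They need no carrier sensing, no messages and no additional energy. We also construct networks in which a loss of $\Omega(\log^3 d/(\log\log d)^2)$ is unavoidable, even if the sensors share the entire past. For total throughput with all-or-nothing decoding, the worst-case loss is $\Theta(\log^2 d/\log\log d)$. Finally, we transfer the per-loop bounds to mean-square stabilization with two-unit batteries. This applies to scalar plants whose closed-loop decay exponents are bounded and no smaller than their open-loop growth exponents.

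**Index Terms.** Networked control systems, random access, energy harvesting, price of decentralization.

## I. Introduction

Control loops are increasingly closed by small wireless sensors that run on harvested energy. Random access suits such devices, since a sensor decides whether to transmit without listening to anyone else. Its weakness is most apparent under fading. In each slot, a central scheduler can search for a large set of links that have good channels and tolerate one another. A sensor acting alone cannot tell whether it belongs to such a set. A designer choosing between the two architectures needs to know how much this costs.

Both architectures have been studied in wireless control. Channel-aware centralized scheduling was developed in [2], and channel-aware random access in [3]. Calvo-Fullana, Antón-Haro, Matamoros and Ribeiro [1] extended the latter to energy harvesting sensors, which combine their current channel state with possibly outdated dual variables from the other nodes. Stability tests for a single energy harvesting loop appear in [4]. The guarantees of [1], [3] assume that the control requirements are feasible for random access, and leave open how restrictive this assumption is. Neely [5] showed that a common random sequence suffices for optimal decisions based on local observations, and exhibited a gap from centralized decisions with two sensors. On a symmetric collision channel, the gap is asymptotically the familiar factor $\mathrm e$ [6].

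For arbitrary interference, the best guarantee we know for random access is the elementary factor $O(\Delta)$, obtained by scaling down all access probabilities. Schemes that use carrier sensing or contention minislots have guarantees that depend on the topology [7], [8]. Polylogarithmic gaps are known for prophet inequalities under downward-closed constraints, where weights of different scales also cost an extra logarithm [9]–[11]. There, however, decisions are sequential and each is made knowing the earlier ones, so collisions never occur. In random access all decisions are simultaneous.

In this paper, we determine the worst-case loss up to one $\log\log$ factor. Let $\Gamma$ be the smallest number such that every vector of centralized reception rates, divided by $\Gamma$, is achievable by random access under the same average energy budgets. Over networks with additive interference, independent fading and $N(\Delta+1)\le d$, we prove that

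$$
c\,\frac{\log^3 d}{(\log\log d)^2}\;\le\;\sup\Gamma\;\le\;C\,\frac{\log^3 d}{\log\log d}
$$

for large $d$, with absolute constants $c,C>0$. The upper bound does not depend on the number of loops or on the fading distributions. It covers conflict graphs, probabilistic collisions, and signal-to-interference-plus-noise ratio (SINR) models with several powers or bands, even when the scheduler sees cross gains that no sensor observes. For total throughput with all-or-nothing decoding, we obtain the exact order $\log^2 d/\log\log d$. We then relate $\Gamma$ to the open-loop growth exponents of scalar plants that can be stabilized in mean square. The access rules are built from the channel distributions, and we do not claim that they can be computed efficiently.

The main idea is to let the sensors share a small sample of the schedule chosen for a *fictitious* channel realization. The sample must be large enough to make their decisions compatible, yet small enough to say little about each fictitious channel. This builds on the fingerprints of Kleitman and Winston [12], which also produce a squared logarithm in [13], and on the pinning arguments of [14], [15]. We combine it with rejection sampling in the spirit of [16] and with a shifting argument as in [17].

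Section II sets up the model. The upper bounds are proved in Section III and the lower bounds in Section IV. Section V treats finite batteries and stability, and Section VI gives examples showing the role of the assumptions. Section VII concludes. Logarithms are natural unless a base is shown.

## II. System Model

### A. Control Model

There are $M$ plants. Let $\gamma_i[t]\in\{0,1\}$ indicate whether controller $i$ receives a measurement in slot $t$. As in [1], [3], the state evolves as

$$
x_i[t+1]=\begin{cases}A_{c,i}x_i[t]+w_i[t],&\gamma_i[t]=1,\\ A_{o,i}x_i[t]+w_i[t],&\gamma_i[t]=0.\end{cases}
$$

The noise $w_i[t]$ is i.i.d. zero-mean Gaussian with covariance $C_i\succ0$, independent of all other sources of randomness. Initial states have finite second moments. A policy *stabilizes* the plants if $\sup_t\mathbb E\|x_i[t]\|^2<\infty$ for every $i$.

### B. Communication Model

In each slot, sensor $i$ takes an action $a_i\in\{0,1,\dots,N\}$. Action $0$ is silence. The others are transmission modes, such as power levels or frequency bands.

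Link $i$ has a local state $h_i$, taking values in a Borel space, which its sensor observes before acting. For each $j\ne i$ there is also a random table $g_{ji}$ of finite nonnegative gains. Its entry $g_{ji}(k,l)$ is the interference that sensor $j$ in mode $k$ causes to link $i$ in mode $l$. Write $H_i=(h_i,(g_{ji})_{j\ne i})$ and $H=(H_1,\dots,H_M)$. A silent sensor has $\gamma_i=0$. Given the channels, the actions and the past, a transmitting sensor succeeds with probability

$$
q_i(h_i,a_i,s_i),\qquad s_i=\sum_{j\ne i:\ a_j\ne0}g_{ji}(a_j,a_i),
$$

where $q_i$ is any measurable $[0,1]$-valued function that is nonincreasing in $s_i$.

**Assumption 1 (Independent fading).** The states $H[t]$ are i.i.d. over slots, and $H_1,\dots,H_M$ are independent. Given $h_i$, the tables $g_{ji}$, $j\neq i$, are independent.

The model of [1] has $N=1$, $g_{ji}=1$ and $q_i=q(h_i)(1-q_c)^{s_i}$. A conflict graph has $g_{ji}\in\{0,1\}$ and $q_i=0$ for $s_i>0$. The SINR model with independently fading direct and cross gains is included, with any increasing decoding curve.

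Distinct sensors $i$ and $j$ are *neighbors* unless $g_{ij}$ and $g_{ji}$ both vanish almost surely. Let $\Delta$ be the largest number of neighbors of a sensor, and define

$$
d=N(\Delta+1),\qquad \Lambda=\max\{10,\log(2d)\},\qquad K=\frac{256\Lambda^2}{\log\Lambda}.
$$

### C. Energy Harvesting and Access Policies

Sensor $i$ harvests $e_i[t]\in[0,1]$ units of energy in slot $t$, with mean $\bar e_i>0$. The harvest vectors are i.i.d. over slots and independent of the other sources of randomness. Their components may be arbitrarily correlated. A transmission costs one unit and requires $b_i[t]\ge1$, where

$$
b_i[t+1]=\min\bigl\{b_i[t]-\mathbb 1\{a_i[t]\ne0\}+e_i[t],\ b_i^{\max}\bigr\}
$$

and $b_i[0]$ is a finite constant.

Let $\mathcal F[t]$ denote everything determined before $H[t]$ is drawn. This includes all current plant and battery states, all earlier channels, actions and receptions, and any random seeds. Under a *centralized policy*, $a[t]$ is a function of $(\mathcal F[t],H[t])$. Under a *random access policy*, each $a_i[t]$ is a function of $(\mathcal F[t],h_i[t])$. Random access policies may therefore exchange dual variables, as in [1], or any other information about the past.

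### D. Control Performance

In [1], [3], a control requirement is expressed as a minimum reception rate for each loop. We compare the two architectures through these rates, and return to the plants in Section V.

A *static scheduler* chooses $a$ as a function of $(U,H)$, where the seed $U$ is independent of $H$. A *static access rule* chooses each $a_i$ as a function of $(U,h_i)$. Either is *admissible* if $\Pr(a_i\ne0)\le\bar e_i$ for all $i$.

Let $\mathcal C$ be the closure of the set of $r\in\mathbb R_+^M$ for which some admissible static scheduler has $\Pr(\gamma_i=1)\ge r_i$ for all $i$. Define $\mathcal D$ in the same way with static access rules. Both sets are compact, convex and downward closed in $\mathbb R_+^M$. The *price of random access*, and its total-throughput version, are

$$
\Gamma=\inf\{\chi\ge1:\mathcal C\subseteq\chi\mathcal D\},\qquad
\Gamma_\Sigma=\frac{\max_{r\in\mathcal C}\sum_ir_i}{\max_{r\in\mathcal D}\sum_ir_i}.
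$$

We exclude the trivial case $\mathcal C=\{0\}$. The following standard argument (cf. [5]) shows that memory does not enlarge these regions.

**Proposition 2.** *For any battery capacities, the rates $\liminf_T T^{-1}\sum_{t<T}\mathbb E\gamma_i[t]$ of a centralized policy form a vector in $\mathcal C$. Those of a random access policy form a vector in $\mathcal D$.*

*Proof.* Fix $T$. Use as seed a uniform slot $t<T$ together with a copy of $\mathcal F[t]$, and act as the policy would. This static rule has the average reception rates of the first $T$ slots. By energy causality, it satisfies $\Pr(a_i\ne0)\le\bar e_i+b_i[0]/T$. It becomes admissible if it is used with probability $\min_i\bar e_i/(\bar e_i+b_i[0]/T)$ and all sensors are silent otherwise. Let $T\to\infty$. ∎

## III. Random Access Communication

We first convert a random set of mutually compatible transmissions into an access rule. Call a pair $v=(i,l)$ with $l\ne0$ an *option* of sensor $i$. Let $\mathcal V$ be a set of options, and let $\mathcal V_i$ be those belonging to sensor $i$.

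Let $X\subseteq\mathcal V$ be a random set, jointly distributed with $H$, that contains at most one option of each sensor. Put

$$
\xi_v=\mathbb 1\{v\in X\},\qquad p_v=\mathbb E\xi_v,\qquad S=\sum_vp_v.
$$

For $u\in\mathcal V_j$ and $v\in\mathcal V_i$ with $j\neq i$, let $c_{uv}\in[0,1]$ be a function of $(h_i,g_{ji})$. Set $c_{uv}=0$ for options of the same sensor, and write $\bar c_{uv}=\mathbb E[c_{uv}\mid h_i]$. In the next two lemmas we assume that

$$
p_v\ge \mathrm e^{-\Lambda}\ \text{ for all }v\in\mathcal V,
\qquad
\sum_{u\in X}c_{uv}\le1\ \text{ for all }v\in X. \tag{1}
$$

### A. Revealing Part of a Schedule

We use two standard facts about mutual information [18]. First, independence of the $H_i$ gives $\sum_iI(H_i;J)\le I(H;J)$, which is at most the entropy of $J$ when $J$ is discrete. Second, for bounded measurable $F$, the Donsker–Varadhan inequality states that

$$
\mathbb EF(Y,Y')\le I(Y;Y')+\log\mathbb E_0\,\mathrm e^{F(Y,Y')}, \tag{2}
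$$

where $\mathbb E_0$ is expectation under the product of the marginal laws.

**Lemma 3 (Partial revelation).** *There is a random subset $J\subseteq X$ such that, with $y_u(J)=\Pr(u\in X\setminus J\mid J)$,*

$$
\mathbb E|J|\le\frac S8,\qquad
\sum_iI(H_i;J)\le\frac{S\log\Lambda}8,\qquad
\sum_{u,v}\mathbb E\bigl[\xi_v\bar c_{uv}\,y_u(J)\bigr]\le\frac{KS}4. \tag{3}
$$

*Proof.* Give each option an independent exponential clock of rate one. Let $J_\tau$ consist of the options in $X$ whose clocks have rung by time $\tau$, and put

$$
y_u(\tau)=\Pr(u\in X\setminus J_\tau\mid J_\tau).
$$

Given $(H,X,J_\tau)$, the clocks of the elements of $J_\tau$ are i.i.d., with a law that depends only on $\tau$. Hence the path $(J_\sigma)_{\sigma\le\tau}$ is conditionally independent of $(H,X)$ given $J_\tau$. In particular, conditioning on the whole path does not change $y_u(\tau)$, and the path has the same mutual information with $H_i$ as $J_\tau$.

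*Information.* Let $\epsilon=\log\Lambda/(16\Lambda)$. For $\tau\le\epsilon$ we have $\Pr(v\in J_\tau)\le\epsilon p_v$, which gives the first bound in (3). The binary entropy of $p$ is at most $p\log(\mathrm e/p)$, which is increasing on $(0,1]$. The entropy of $J_\tau$ is therefore at most

$$
\sum_v\epsilon p_v\log\frac{\mathrm e}{\epsilon p_v}
\le\epsilon S\bigl(1+\log(16\Lambda)+\Lambda\bigr)
\le2\epsilon\Lambda S=\frac{S\log\Lambda}8 .
$$

So the second bound also holds for every $\tau\le\epsilon$.

*An exponential identity.* For constants $\theta_u\in[0,1]$, define

$$
Z_\tau=\prod_{u\in J_\tau}(1-\theta_u)\,
\exp\Bigl(\int_0^\tau\sum_u\theta_uy_u(\sigma)\,d\sigma\Bigr).
$$

Each $u\in X\setminus J_\tau$ is revealed at rate one, and its revelation multiplies $Z$ by $1-\theta_u$. Since $Z$ is bounded on $[0,\epsilon]$,

$$
\mathbb EZ_\epsilon-1=\int_0^\epsilon\mathbb E\Bigl[Z_\tau\sum_u\theta_u\bigl(y_u(\tau)-\mathbb 1\{u\in X\setminus J_\tau\}\bigr)\Bigr]d\tau=0. \tag{4}
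$$

The last equality follows by conditioning on the path up to time $\tau$.

*Interference.* For $v\in\mathcal V_i$, define the following bounded function of $H_i$ and the path:

$$
\Phi_v=\frac12\int_0^\epsilon\sum_u\bar c_{uv}\,y_u(\tau)\,d\tau-\sum_{u\in J_\epsilon}c_{uv}.
$$

Let $\mathbb E_0$ treat $H_i$ and the path as independent. The options in $J_\epsilon$ belong to distinct sensors. Under $\mathbb E_0$, their coefficients $c_{uv}$ are thus independent given $h_i$ and the path. Since $\mathrm e^{-c}\le1-c/2$ on $[0,1]$,

$$
\mathbb E_0\Bigl[\prod_{u\in J_\epsilon}\mathrm e^{-c_{uv}}\Bigm| h_i,\text{ path}\Bigr]
\le\prod_{u\in J_\epsilon}\bigl(1-\bar c_{uv}/2\bigr).
$$

Applying (4) for each fixed $h_i$, with $\theta_u=\bar c_{uv}/2$, gives $\mathbb E_0\mathrm e^{\Phi_v}\le1$.

Let $F_i=\log\bigl(1+\sum_{v\in\mathcal V_i}p_v\mathrm e^{\Phi_v}\bigr)$. At most one option of $\mathcal V_i$ lies in $X$, and $p_v\ge\mathrm e^{-\Lambda}$. Hence

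$$
\sum_{v\in\mathcal V_i}\xi_v(\Phi_v-\Lambda)\le F_i .
$$

By (2), $\mathbb EF_i\le I(H_i;J_\epsilon)+\sum_{v\in\mathcal V_i}p_v$. By (1), $\xi_v\sum_{u\in J_\epsilon}c_{uv}\le\xi_v$. Summing over $i$ yields

$$
\frac12\int_0^\epsilon\sum_{u,v}\mathbb E[\xi_v\bar c_{uv}y_u(\tau)]\,d\tau
\le S\Bigl(\Lambda+2+\frac{\log\Lambda}8\Bigr)\le2\Lambda S.
$$

For some $\tau\in(0,\epsilon]$, the integrand is at most $4\Lambda S/\epsilon=KS/4$. Take $J=J_\tau$. ∎

The second bound in (3) says that $J$ reveals little about the channels. The third says that, given $J$, options drawn independently with their conditional probabilities interfere only moderately.

### B. Decoupling the Sensors

**Lemma 4 (Decoupling).** *There is a static access rule whose set $X'\subseteq\mathcal V$ of chosen options satisfies*

$$
\Pr(v\in X'\mid h_i)\le\Pr(v\in X\mid h_i)\quad\text{a.s., for all }i\text{ and }v\in\mathcal V_i, \tag{5}
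$$

$$
\mathbb E\,\Bigl|\Bigl\{v\in X':\sum_{u\in X'}c_{uv}<1\Bigr\}\Bigr|\ge\frac S{2K}. \tag{6}
$$

*Proof.* The sensors share a set $J'$ that has the law of $J$ but is independent of $H$. For $\Pr(J=G)>0$ and $v\in\mathcal V_i$, define

$$
\lambda_i(h,G)=\frac{\Pr(J=G\mid h_i=h)}{\Pr(J=G)},
$$

$$
z_v(h,G)=\frac{\Pr(J=G,\ v\in X\setminus J\mid h_i=h)}{K\Pr(J=G)}\;\mathbb 1\{\lambda_i(h,G)\le K\}.
$$

Then $\sum_{v\in\mathcal V_i}z_v\le1$. Using a private coin, sensor $i$ chooses option $v$ with probability $z_v(h_i,J')$, and is otherwise silent. For every nonnegative $f$,

$$
\mathbb E\bigl[z_v(h_i,J')f(h_i,J')\bigr]
=\frac1K\,\mathbb E\bigl[\mathbb 1\{v\in X\setminus J,\ \lambda_i(h_i,J)\le K\}\,f(h_i,J)\bigr]. \tag{7}
$$

This proves (5). It also gives $\Pr(u\in X'\mid J')\le y_u(J')/K$.

The function $\lambda\log\lambda-\lambda+1$ is nonnegative, and is at least $\lambda(\log K-1)$ when $\lambda>K$. Its expectation at $\lambda=\lambda_i(h_i,J')$ equals $I(h_i;J)$. Therefore

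$$
(\log K-1)\Pr\bigl(\lambda_i(h_i,J)>K\bigr)\le I(h_i;J)\le I(H_i;J).
$$

Since $\log K-1\ge\log\Lambda$, these probabilities sum to at most $S/8$ by (3). Each sensor has at most one option in $X$, so (7) gives

$$
\mathbb E|X'|\ge\frac1K\Bigl(S-\frac S8-\frac S8\Bigr)=\frac{3S}{4K}.
$$

Given $J'$, the pairs $(H_i,a_i)$ are independent, and $a_i$ depends on $H_i$ only through $h_i$. Hence, by (7) and (3),

$$
\mathbb E\sum_{u,v\in X'}c_{uv}
\le\frac1K\sum_{u,v}\mathbb E\bigl[z_v\,\bar c_{uv}\,y_u(J')\bigr]
\le\frac1{K^2}\sum_{u,v}\mathbb E\bigl[\xi_v\bar c_{uv}\,y_u(J)\bigr]
\le\frac S{4K}.
$$

The count in (6) is at least $|X'|-\sum_{u,v\in X'}c_{uv}$, which proves the claim. ∎

Since $J'$ is independent of the actual channels, its values for all slots can be drawn in advance. Nothing needs to be communicated during operation.

### C. Achievable Reception Rates

**Theorem 5 (Achievability).** *Under Assumption 1,*

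$$
\Gamma\le1025\,\frac{\Lambda^3}{\log\Lambda}.
$$

*If every $q_i$ takes values in $\{0,1\}$, then also $\Gamma_\Sigma\le513\,\Lambda^2/\log\Lambda$.*

*Proof.* Fix an admissible static scheduler $a^*$ and weights $\omega\in\mathbb R_+^M$. Let $W$ be the weighted sum of its reception rates, and let $W'=\max_{r\in\mathcal D}\omega^Tr$. A point of $\mathbb R_+^M$ outside $\mathcal D$ is strictly separated from $\mathcal D$ by a nonnegative vector. It therefore suffices to bound $W$ by the stated multiple of $W'$.

Call two options *adjacent* if their sensors are equal or are neighbors. Each option is adjacent to at most $d$ options, itself included. For $v=(i,l)$, define

$$
R_v=\omega_i\,\mathbb 1\{a_i^*=l\}\,q_i(h_i,l,s_i^*),\qquad
\pi_v(\rho)=\Pr(R_v>\rho),
$$

$$
Q_v=\int_0^\infty\min\Bigl\{\pi_v(\rho),\frac1{2d}\Bigr\}\,d\rho,\qquad Q=\sum_vQ_v .
$$

Thus $W=\sum_v\int_0^\infty\pi_v(\rho)\,d\rho$. We build two access rules. Neither uses any option more often than $a^*$ does, so both are admissible.

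*Rare rewards.* By taking an upper quantile of $R_v$, with ties broken at random, we obtain an event $B_v\subseteq\{R_v>0\}$ such that

$$
\Pr(B_v)\le\frac1{2d},\qquad \mathbb E[R_v\mathbb 1_{B_v}]=Q_v.
$$

These events are disjoint for options of the same sensor. Let each sensor $i$ independently choose its option $v$ with probability $\Pr(B_v\mid h_i)$. All neighbors of $i$ are silent with probability at least $1/2$, independently of $(H_i,a_i)$. Since $q_i(h_i,l,0)\ge q_i(h_i,l,s_i^*)$, we obtain

$$
W'\ge Q/2. \tag{8}
$$

*Separating the remaining scales.* Let $\theta_v$ be the largest value of $Q_u/d$ over options $u$ adjacent to $v$. Then $\sum_v\theta_v\le Q$. Call a level $\rho$ *good* for $v$ if $\rho>\theta_v$ and $\pi_v(\rho)>1/(2d)$. The other levels contribute at most $\theta_v+Q_v$ to the integral of $\pi_v$. Good levels therefore contribute at least $W-2Q$ in total.

Suppose that $\rho$ is good for $v$ and that $\rho'$ is good for an adjacent option $u$. Then $Q_u\ge\rho'/(2d)$, so

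$$
\rho'\le2dQ_u\le2d^2\theta_v<2d^2\rho. \tag{9}
$$

Put $\delta=\log(2d^2)\le2\Lambda$, and let $\mathcal V(\rho)$ be the set of options for which $\rho$ is good. Consider the grids $\{\mathrm e^{\phi+n\delta}:n\in\mathbb Z\}$ for $\phi\in[0,\delta)$. Averaging over $\phi$ shows that one of them satisfies

$$
\sum_{\rho\text{ in the grid}}\ \sum_{v\in\mathcal V(\rho)}\rho\,\pi_v(\rho)\ge\frac{W-2Q}{\delta}. \tag{10}
$$

By (9), options at different grid levels are not adjacent. The sets $\mathcal V(\rho)$ thus belong to disjoint groups of sensors that do not interfere with one another. We serve all groups simultaneously and silence the remaining sensors.

*Serving one scale.* Fix a grid level $\rho$ and put $X=\{v\in\mathcal V(\rho):R_v>\rho\}$. For $v=(i,l)$ and $u=(j,k)$ with $j\neq i$, define

$$
\sigma_v(h)=\sup\{s\ge0:\omega_iq_i(h,l,s)>\rho\},\qquad
c_{uv}=\min\Bigl\{1,\frac{g_{ji}(k,l)}{\sigma_v(h_i)}\Bigr\}.
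$$

We use the conventions $\sup\emptyset=0$, $0/0=0$, $g/\infty=0$, and $g/0=\infty$ for $g>0$. Every option in $X$ is used by $a^*$, and $v\in X$ implies $s_i^*\le\sigma_v(h_i)$. Also, $p_v=\pi_v(\rho)>1/(2d)$. Hence (1) holds and Lemma 4 applies.

Consider an option $v$ counted in (6). By (5), the set defining $\sigma_v(h_i)$ is almost surely nonempty. The inequality $\sum_{u\in X'}c_{uv}<1$ implies that the actual interference is either zero or strictly below $\sigma_v(h_i)$. In both cases, the weighted success probability of $v$ exceeds $\rho$. Summing over the grid and using (10), we get

$$
W'\ge\frac{W-2Q}{2K\delta}.
$$

Together with (8), this yields

$$
W\le(4+4K\Lambda)W'\le1025\,\frac{\Lambda^3}{\log\Lambda}\,W'.
$$

*Total throughput.* Suppose that $\omega_i=1$ and $q_i\in\{0,1\}$. Options with $\pi_v(1/2)\le1/(2d)$ contribute at most $Q$ to $W$. Apply the previous step once, with $\rho=1/2$, to all other options. Each option counted in (6) now succeeds with probability one. Thus $W\le Q+2KW'\le(2+2K)W'$, which gives the second bound. ∎

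The three logarithms have separate origins. One is the information carried by each revealed option. The second is the amount of revelation needed to suppress interference. The third is the range of rewards within a neighborhood. The next section shows that none can be removed.

## IV. Limits of Random Access

An *on/off network* is a conflict graph with $N=1$ and $e_i[t]=1$. Each sensor is on independently with probability $p$. A transmission succeeds exactly when its sensor is on and no neighbor transmits.

To bound a weighted sum of rates under a static access rule, we may condition on the seed. We may also assume that sensors transmit only when on. It then suffices to consider independent transmissions with probabilities $z_u\le p$.

### A. Total Throughput

Let $\mathcal G_k$ have one sensor for each vector in $\mathbb F_2^k\times\mathbb F_2^k$, with $p=2^{-k}$. Sensors $u=(x,y)$ and $v=(x',y')$ are neighbors when

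$$
\langle u,v\rangle:=x^Ty'+x'^Ty=1 .
$$

This is the symplectic graph. Put $m=\lfloor k^2/(20\log_2k)\rfloor$.

**Lemma 6.** *In $\mathcal G_k$, every static access rule has total throughput less than $4$. For large $k$, with probability at least $1/2$ there are $m$ pairwise nonadjacent sensors that are all on.*

*Proof.* Let $s=\sum_uz_u>0$ and $\hat z(u)=\sum_v(-1)^{\langle u,v\rangle}z_v$. By Parseval's identity,

$$
\sum_u\hat z(u)^2=4^k\sum_vz_v^2\le2^ks .
$$

So at most $4\cdot2^k/s$ sensors have $\hat z(u)>s/2$. Their transmission probabilities sum to at most $\min\{s,4/s\}\le2$. For any other sensor, the transmission probabilities of its neighbors sum to $(s-\hat z(u))/2\ge s/4$. The throughput is therefore at most $2+s\,\mathrm e^{-s/4}<4$.

For a symmetric $k\times k$ binary matrix $B$, the set $L_B=\{(x,Bx):x\in\mathbb F_2^k\}$ consists of $2^k$ pairwise nonadjacent sensors. There are at least $2^{k^2/2}$ symmetric matrices. At most $2^{k^2/4}$ matrices have rank at most $k/8$, since each is the product of a $k\times\lfloor k/8\rfloor$ matrix and a $\lfloor k/8\rfloor\times k$ matrix. A greedy choice thus gives a family $\mathcal B$ of at least $2^{k^2/4}$ symmetric matrices whose pairwise differences have rank above $k/8$. Distinct members satisfy $|L_B\cap L_{B'}|\le2^{7k/8}$.

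Consider the pairs $(B,T)$ with $B\in\mathcal B$, $T\subseteq L_B$ and $|T|=m$. Let $Y$ count those in which all of $T$ is on. For two independent uniform pairs $(B,T)$ and $(B',T')$,

$$
\frac{\mathbb EY^2}{(\mathbb EY)^2}=\mathbb E\,2^{k|T\cap T'|}\le\mathbb E\sum_{G\subseteq T\cap T'}2^{k|G|}.
$$

A given $j$-element subset of $L_B$ lies in $T$ with probability at most $(m2^{-k})^j$. Given $B$ and $B'$, the last expectation is therefore at most

$$
\sum_{j=0}^m\frac{\bigl(|L_B\cap L_{B'}|\,m^22^{-k}\bigr)^j}{j!}.
$$

For $B\ne B'$, this is at most $\exp(m^22^{-k/8})=1+o(1)$. For $B=B'$, which has probability at most $2^{-k^2/4}$, it is at most $\mathrm e\,m^{2m}\le\mathrm e\,2^{k^2/5}$. Hence

$$
\Pr(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\to1. \qquad ∎
$$

### B. Individual Reception Rates

To obtain the third logarithm, we arrange copies of $\mathcal G_k$ on a tree with branching number $R=k^5$. The next lemma specifies the interference between a copy and its descendants.

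**Lemma 7.** *For large $k$ there are sets $D(u)\subseteq\{1,\dots,R\}$, indexed by the sensors of $\mathcal G_k$, such that $|D(u)|\le k^2$ and*

$$
\sum_u2^{-|D(u)\cap T|}\le R\quad\text{for all }T\subseteq\{1,\dots,R\}\text{ with }|T|\ge R/2. \tag{11}
$$

*Proof.* Put each element in each $D(u)$ independently with probability $1/(2k^3)$. By the Chernoff bound, some $D(u)$ has more than $k^2$ elements with probability at most $4^k\mathrm e^{-k^2/6}$.

For fixed $T$, the terms in (11) are independent, lie in $[0,1]$, and have mean

$$
\Bigl(1-\frac1{4k^3}\Bigr)^{|T|}\le\mathrm e^{-k^2/8}.
$$

Since $\mathrm e^y\le1+2y$ on $[0,1]$, the exponential of their sum has mean at most $\exp(2\cdot4^k\mathrm e^{-k^2/8})\le2$. By Markov's inequality and a union bound over $T$, condition (11) fails with probability at most $2(2/\mathrm e)^R$. Both failure probabilities tend to zero. ∎

**Theorem 8 (Converse).** *There is an absolute constant $c>0$ such that, for every large $n$, there are on/off networks with at most $n$ sensors satisfying, respectively,*

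$$
\Gamma_\Sigma\ge c\,\frac{\log^2n}{\log\log n}
\qquad\text{and}\qquad
\Gamma\ge c\,\frac{\log^3n}{(\log\log n)^2}.
$$

*Proof.* By Lemma 6, the network $\mathcal G_k$ has $4^k$ sensors and $\Gamma_\Sigma\ge m/8$. Taking $k=\lfloor(\log_2n)/2\rfloor$ proves the first claim.

For the second, take a complete $R$-ary tree with levels $0,\dots,L-1$, where $L=\lfloor k/\log_2k\rfloor$. Place a copy of $\mathcal G_k$ at each vertex. Make sensor $u$ at an internal vertex a neighbor of every sensor in the subtrees of the children indexed by $D(u)$. There are at most $4^kR^L\le2^{7k}$ sensors. Give weight $R^{-j}$ to each sensor at level $j$.

*Centralized scheduling.* Proceed from the root downward. A vertex is *blocked* if its sensors are neighbors of a sensor scheduled at an ancestor. At each unblocked vertex, schedule $m$ pairwise nonadjacent sensors that are on, if they exist. This blocks at most $mk^2\le R/k$ of its children.

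At least $R^j(1-1/k)^j\ge R^j/2$ vertices at level $j$ are therefore unblocked. Whether a vertex is blocked depends only on the channels of its ancestors. By Lemma 6, the expected weighted throughput is at least $Lm/4$.

*Random access.* Fix independent transmission probabilities $z_u\le2^{-k}$. For a vertex $\nu$, let $W_\nu$ be the weighted throughput of its subtree when all other sensors are silenced. Here the weights are rescaled so that sensors at $\nu$ have weight one. Let $O_\nu$ be the contribution of the sensors at $\nu$. Then $O_\nu\le4$ by Lemma 6, and

$$
W_\nu\le O_\nu+\frac1R\sum_{\mu\text{ child of }\nu}W_\mu .
$$

Call a child *loud* if, with probability at least $1/2$, some sensor in its subtree transmits. If $\mu$ is not loud, the transmission probabilities in its subtree sum to less than $\log2$, so $W_\mu\le1$.

If at least half of the children of $\nu$ are loud, then (11) gives $O_\nu\le2^{-k}R\le1/k$. In this case

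$$
W_\nu\le\frac1k+\max_\mu W_\mu .
$$

If fewer than half are loud, then

$$
W_\nu\le5+\frac12\max_\mu W_\mu .
$$

By induction, a vertex at height $j$ has $W_\nu\le10+j/k$. The weighted throughput at the root is therefore at most $11$.

We conclude that $\Gamma\ge Lm/44$. Take $k=\lfloor(\log_2n)/7\rfloor$. ∎

These networks have $d\le n$. Theorems 5 and 8 therefore give a worst-case price of $(\log d)^{3-o(1)}$, and the exact order of the worst-case $\Gamma_\Sigma$ for all-or-nothing decoding. By Proposition 2, the lower bounds persist with unlimited batteries and unlimited exchange of past information.

## V. Stability Analysis

A finite battery correlates the receptions over time, so a reception rate alone does not certify mean-square stability. We implement an admissible static access rule as follows and analyze it directly.

**Algorithm 1.** Random access at sensor $i$, with $b_i^{\max}=2$.

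1. Read the next element $U[t]$ of the pre-shared i.i.d. seed sequence and observe $h_i[t]$.
2. Compute the action $\tilde a_i[t]$ prescribed by the static rule.
3. Set $a_i[t]=\tilde a_i[t]$ if $b_i[t]\ge1$, and $a_i[t]=0$ otherwise.

**Proposition 9 (Two-unit batteries).** *Let the admissible static rule have reception rates $r_i$. Algorithm 1 has long-run reception rates at least $r_i/2$. Suppose further that, for some $P_i\succ0$, $\alpha_i\ge0$ and $\beta_i>0$,*

$$
A_{o,i}^TP_iA_{o,i}\preceq\mathrm e^{\alpha_i}P_i,\qquad
A_{c,i}^TP_iA_{c,i}\preceq\mathrm e^{-\beta_i}P_i .
$$

*If $\alpha_i<(1-\mathrm e^{-\beta_i})r_i/4$ for all $i$, then Algorithm 1 stabilizes the plants.*

*Proof.* Drop the index $i$, and condition on the past before the current seed is read. Suppressed transmissions only reduce interference. So if $b\ge1$, the sensor succeeds with probability at least $r$ and transmits with probability at most $\bar e$. In that case the battery loses at most $\bar e$ in expectation. If $b<1$, the battery cannot overflow, and it gains $\bar e$ in expectation. Since the battery is bounded, the long-run expected fraction of slots with $b<1$ is at most $1/2$. This proves the first claim.

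Put

$$
\eta=1-\mathrm e^{-\beta},\qquad V(x)=x^TPx,\qquad
\psi(b)=1+\frac{\eta r}{2\bar e}(2-b).
$$

Since $r\le\bar e$, we have $1\le\psi\le2$. Let $b'$ be the next battery level. If $b<1$, then $\gamma=0$ and

$$
\mathbb E\psi(b')=\psi(b)-\frac{\eta r}2\le\Bigl(1-\frac{\eta r}4\Bigr)\psi(b).
$$

If $b\ge1$, then $b'\ge b-\mathbb 1\{a\ne0\}$, so

$$
\mathbb E[(1-\eta\gamma)\psi(b')]\le(1-\eta r)\psi(b)+\frac{\eta r}2\le\Bigl(1-\frac{\eta r}2\Bigr)\psi(b).
$$

In the absence of noise, one step multiplies $V$ by at most $\mathrm e^\alpha(1-\eta\gamma)$. The noise is centered and independent of $(x,\gamma,b')$. Hence

$$
\mathbb E\bigl[\psi(b[t+1])V(x[t+1])\bigr]
\le\mathrm e^{\alpha-\eta r/4}\,\mathbb E\bigl[\psi(b[t])V(x[t])\bigr]+2\operatorname{tr}(PC).
$$

The multiplier is less than one, so the second moments are bounded. ∎

Proposition 9 holds in any state dimension. To compare with a scheduler, we also need a necessary condition that remains valid when the scheduler observes the plant states. We give one for scalar plants.

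**Proposition 10 (Necessary rate).** *Let a scalar plant have $A_o^2=\mathrm e^\alpha$ and $A_c^2=\mathrm e^{-\beta}$, with $\alpha,\beta>0$. Every centralized policy that stabilizes it satisfies*

$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\gamma[t]\ge\frac{\alpha}{2(\alpha+\beta)}.
$$

*Proof.* Let $Y$ be an independent centered Gaussian variable with variance $\sigma^2=C/(\mathrm e^\alpha-1)$. Put $f(x)=\mathbb E\log\bigl((x+Y)^2\bigr)$. Since $w+Y$ has the law of $\mathrm e^{\alpha/2}Y$, every scalar $A$ satisfies

$$
\mathbb Ef(Ax+w)=\alpha+f(A\mathrm e^{-\alpha/2}x). \tag{12}
$$

The variable $(x+Y)^2/\sigma^2$ is a mixture of chi-square variables with $1+2n$ degrees of freedom, where $n$ is Poisson with mean $\mu=x^2/(2\sigma^2)$. Raising $n$ by one raises the expected logarithm by $1/(n+1/2)$. Thus $f$ depends only on $\mu$, and

$$
0\le\mu\frac{df}{d\mu}=\mu\,\mathbb E\frac1{n+1/2}\le2\mu\,\mathbb E\frac1{n+1}\le2 .
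$$

Multiplying $x^2$ by $\mathrm e^{-\alpha-\beta}$ therefore lowers $f$ by at most $2(\alpha+\beta)$. Since $w[t]$ is independent of $(x[t],\gamma[t])$, equation (12) gives

$$
\mathbb Ef(x[t+1])\ge\mathbb Ef(x[t])+\alpha-2(\alpha+\beta)\,\mathbb E\gamma[t].
$$

Finally, $-\infty<f(0)\le f(x)\le\log(x^2+\sigma^2)$. So $\mathbb Ef(x[t])$ is bounded under a stabilizing policy. Sum over $t<T$ and divide by $T$. ∎

**Theorem 11 (Stability).** *Under Assumption 1, consider scalar plants with $A_{o,i}^2=\mathrm e^{\alpha_i}$, $A_{c,i}^2=\mathrm e^{-\beta_i}$ and $0<\alpha_i\le\beta_i$.*

*(a) Suppose that some centralized policy, with any battery capacities, stabilizes the plants. Replace each open-loop exponent $\alpha_i$ by any $\alpha_i'$ with*

$$
0\le\alpha_i'<\frac{\alpha_i}{16(1+\beta_i)\,\Gamma}.
$$

*Then Algorithm 1, with a suitable static rule, stabilizes the resulting plants.*

*(b) Suppose that $e_i[t]=1$ for all $i$, and that each sensor can succeed with positive probability when it transmits alone. For every $\chi$ with $1\le\chi<\Gamma/8$, there are such plants, with $\beta_i=1$, that a centralized policy stabilizes using one-unit batteries, while no random access policy, with any battery capacities, stabilizes the plants with exponents $\alpha_i/\chi$.*

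*Proof.* (a) By Propositions 2 and 10, the vector with entries $\alpha_i/(4\beta_i)$ lies in $\mathcal C$. Dividing it by $\Gamma$ gives a vector in $\mathcal D$, which admissible static access rules approach arbitrarily closely. Since $1-\mathrm e^{-\beta}\ge\beta/(1+\beta)$,

$$
\frac{1-\mathrm e^{-\beta_i}}4\cdot\frac{\alpha_i}{4\beta_i\Gamma}
\ge\frac{\alpha_i}{16(1+\beta_i)\Gamma}>\alpha_i'.
$$

Proposition 9 now applies.

(b) Since $8\chi<\Gamma$ and $\mathcal D$ is closed and downward closed, some static scheduler has reception rates $r$ with $r/(8\chi)\notin\mathcal D$. By serving each sensor alone with a small probability, we may assume that all $r_i$ are positive. Put $\alpha_i=r_i/2$ and $\beta_i=1$.

One-unit batteries are full in every slot after the first, so the scheduler can be run with i.i.d. seeds. Apart from the noise term, each slot then multiplies $\mathbb Ex_i^2$ by

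$$
(1-r_i)\mathrm e^{\alpha_i}+r_i\mathrm e^{-1}
\le\exp\bigl(r_i/2-(1-\mathrm e^{-1})r_i\bigr)<1 .
$$

If a random access policy stabilized the plants with exponents $\alpha_i/\chi$, Propositions 2 and 10 would give $r/(8\chi)\in\mathcal D$. This is a contradiction. ∎

For these plants with bounded $\beta_i$, Theorem 5 shows that dividing the open-loop exponents by $O(\log^3d/\log\log d)$ always compensates for the absence of a scheduler. Theorem 8 shows that dividing them by $\Omega(\log^3d/(\log\log d)^2)$ is sometimes necessary.

## VI. Examples

### A. Uniform Collisions

In the collision model of [1] we have $\Gamma\le\mathrm e$, and no shared seed is needed. Given a static scheduler, put

$$
y_i(h)=\mathbb E[a_i(1-q_c)^{s_i}\mid h_i=h],\qquad \mu_i=q_c\,\mathbb Ey_i(h_i).
$$

Its reception rates are $r_i=\mathbb E[q(h_i)y_i(h_i)]$. If $n$ denotes its number of transmitters, then

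$$
\sum_i\mu_i=\mathbb E[nq_c(1-q_c)^{n-1}]\le1.
$$

Let sensor $i$ transmit independently with probability $y_i(h_i)(1-\mathrm e^{-\mu_i})/\mu_i$, where the ratio is read as one if $\mu_i=0$. This uses no more energy than the scheduler, and gives the rate

$$
r_i\,\frac{1-\mathrm e^{-\mu_i}}{\mu_i}\prod_{j\ne i}\mathrm e^{-\mu_j}\ge r_i\,\mathrm e^{-\sum_j\mu_j}\ge\frac{r_i}{\mathrm e}.
$$

### B. Absence of a Shared Seed

In general networks, static rules with independent decisions lose a factor of order $\Delta$. Take the complete bipartite conflict graph with $\Delta$ sensors on each side, no fading and $e_i[t]=1$. Alternating between the sides gives every sensor rate $1/2$.

With independent access probabilities $z_i$, the product of all $2\Delta$ rates is

$$
\prod_iz_i(1-z_i)^\Delta\le(\mathrm e\Delta)^{-2\Delta}.
$$

Some sensor therefore has rate at most $1/(\mathrm e\Delta)$.

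### C. Dependent Channels

Without independence across links, the price can be polynomial. Take a complete $k$-partite conflict graph with parts of size $k$, so that $M=k^2$, and let $e_i[t]=1$. One uniformly chosen part is on. In addition, each sensor is turned on by its own coin with probability $1/k$. A scheduler obtains throughput $k$.

After conditioning on its seed, an access rule may be taken to enable a set $Z$ of sensors, which transmit when on. Each is on with probability at most $2/k$. The part with the most enabled sensors therefore contributes at most $2$. Every other enabled sensor has at least $|Z|/2$ enabled neighbors, and it succeeds only if all of their coins are off. The throughput is at most

$$
2+\frac{2|Z|}k\,\mathrm e^{-|Z|/(2k)}<4 .
$$

Hence $\Gamma\ge\sqrt M/4$.

## VII. Conclusions

Under additive interference and independent fading, random access with a pre-shared random sequence is within a factor $O(\log^3d/\log\log d)$ of any centralized scheduler, for all loops at once. The exponent three is optimal. For total throughput with all-or-nothing decoding, the worst-case factor is $\Theta(\log^2d/\log\log d)$. Two-unit batteries cost at most a further factor of two in rate. For the scalar plants of Theorem 11 with bounded closed-loop exponents, the per-loop bounds carry over to mean-square stabilization.

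Three questions remain open. The per-loop bounds differ by a factor $\log\log d$. The construction does not provide an efficient way to compute the access probabilities. Finally, the comparison of stabilizable plants is proved only in the scalar case.
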